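# Short Proofs for Positive Subdefinite Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Short proofs are given of two theorems on real symmetric matrices. The first is the criterion of Martos and of Cottle and Ferland: a matrix is merely positive subdefinite if and only if it is nonzero, has no positive entry, and has exactly one negative eigenvalue. The second is Ferland's theorem that a merely positive subdefinite matrix of order $n\ge 3$ is singular whenever one of its principal submatrices of order $n-1$ is singular. The second theorem is obtained from the definition alone, without the first and without the word "merely."

## 1. INTRODUCTION

Positive subdefinite matrices go back to the work of Martos [7] on quadratic forms that are quasiconvex on the nonnegative orthant. He showed that those which are not positive semidefinite have nonpositive entries and exactly one negative eigenvalue. Cottle and Ferland proved the converse in [3]. In [5], Ferland took this criterion as the basis for a study of the structure of these matrices.

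Two results of [5] can be regarded as its main theorem. One is the criterion [5, Theorem 3.1], which is quoted there without proof. The other is the inheritance of singularity [5, Theorem 4.7], which is proved there with the help of the criterion. This note proves both in full, and independently of each other. For the criterion, the only tools are the spectral theorem and the vanishing of a derivative at an extremum. For the singularity theorem, it is enough to know that a nonconstant affine function takes negative values.

Sec. 2 contains the definitions and two elementary lemmas. The criterion is proved in Sec. 3. Sec. 4 gives the singularity theorem, followed by the results of [5] on irreducibility and on blocks of zeros. Each of the two main proofs is followed by a comparison with the closest earlier arguments. The principal minor tests and the results on sums in [5] are not treated.

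## 2. PRELIMINARIES

Let $D$ be a real symmetric matrix of order $n$, and put $q(x)=x^TDx$, so that

$$q(x+tu)=q(x)+2t\,u^TDx+t^2q(u). \tag{2.1}$$

Inequalities between vectors or matrices are entrywise, and $u>0$ means that every component of $u$ is positive. The coordinate vectors are $e_1,\dots,e_n$. Eigenvalues are counted with multiplicity.

Following Martos, $D$ is *positive subdefinite* if $q(x)<0$ implies $Dx\ge0$ or $Dx\le0$. (The further requirement $Dx\neq0$ is automatic.) It is *merely* positive subdefinite if, in addition, it is not positive semidefinite. Call a vector *mixed* if it has both a positive and a negative component. The definition of positive subdefiniteness then reads

$$Dx\text{ mixed}\quad\text{implies}\quad q(x)\ge0. \tag{2.2}$$

The following lemmas are needed only for the criterion.

**Lemma 2.1.** *The matrix $D$ is positive subdefinite if and only if*

$$u>0\ \text{ and }\ u^TDx=0\quad\text{imply}\quad q(x)\ge0. \tag{2.3}$$

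*Proof.* Since $Dx=0$ gives $q(x)=0$, it suffices to show that a nonzero vector $y$ is mixed exactly when $u^Ty=0$ for some $u>0$. Such an equation clearly forces $y$ to be mixed. Conversely, let the positive components of a mixed $y$ sum to $P$ and the negative ones to $-N$. Take $u_i=N$ where $y_i>0$, and $u_i=P$ elsewhere. $\square$

A *negative plane* is a two-dimensional subspace on which $q$ is negative definite. The next fact is standard.

**Lemma 2.2.** *The matrix $D$ has at most one negative eigenvalue if and only if there is no negative plane.*

*Proof.* Take an orthonormal basis of eigenvectors. Two of them with negative eigenvalues span a negative plane. If there are no two such, then $q\ge0$ on the span of $n-1$ of them, and every plane contains a nonzero vector of this span. $\square$

## 3. THE CRITERION FOR MERE POSITIVE SUBDEFINITENESS

**Theorem 3.1** [7, Theorem 1; 3, Theorem 4.1]. *For a real symmetric matrix $D$, mere positive subdefiniteness is equivalent to the two conditions*

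(i) *$D\le0$ and $D\ne0$,*

(ii) *exactly one eigenvalue of $D$ is negative.*

*Proof.* Assume (i) and (ii), and let $u>0$. By (i), $q(u)<0$, so $D$ is not positive semidefinite. If $u^TDx=0$ and $q(x)<0$, then

$$q(sx+tu)=s^2q(x)+t^2q(u)<0\qquad\text{for all }(s,t)\ne(0,0).$$

Thus $x$ and $u$ span a negative plane, contrary to (ii). Hence (2.3) holds.

Conversely, assume (2.3) and fix $x$ with $q(x)<0$. Then $D$ is nonzero and has a negative eigenvalue. By (2.3), applied with any one $u>0$, the form $q$ is nonnegative on a subspace of dimension at least $n-1$. So there is no negative plane, and (ii) follows.

It remains to show that $D\le0$. Let $u>0$. If $q(u)>0$, then by (2.1) the form $q$ attains a minimum on the line $x+\mathbb Ru$, say at $z$. There $u^TDz=0$ and $q(z)\le q(x)<0$, contrary to (2.3). Hence $q(u)\le0$ for every $u>0$.

If $q(u)=0$, then $u$ is a local maximum point of $q$, so $Du=0$. If $q(u)<0$, then $Du$ has a negative component and, by (2.2), no positive one. Thus $Du\le0$ for every $u>0$. Letting $u$ tend to $e_j$ gives $De_j\le0$ for each $j$. $\square$

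Condition (2.3) is not new. It is the usual second-order condition for quasiconvexity (see Crouzeix and Ferland [4]), written for $q$ on the open orthant. The passage between the eigenvalue count and semidefiniteness on a hyperplane is also well known. It appears, for $-D$, in Anari, Liu, Oveis Gharan and Vinzant [1, Lemma 2.1 and the remark after it], in van Handel [6, Lemma 2.1], and in Blekherman and Dey [2, Lemma 4.4].

Those lemmas assume the sign of the entries, or of $q(u)$. The point of the proof above is that (2.3) is a restatement of Martos's definition, and that it forces these signs by a minimization along one line. The step from the sign of $q$ to the sign of $Du$ has a counterpart for general cones in [2, Lemma 3.1], where it is proved by diagonalizing the form and computing a dual cone. Neither cone duality nor the Perron–Frobenius theorem, which is used in [6], is needed here. This comparison is with the later arguments just cited; the results of [3] and [7] are quoted through [5], and their original proofs were not consulted.

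## 4. PROPERTIES

### 4.1. Singularity

The next theorem is stated in [5, Theorem 4.7] for merely positive subdefinite matrices. The proof below uses only the expansion (2.1) and the definition (2.2).

**Theorem 4.1.** *Let $D$ be a positive subdefinite matrix of order $n\ge3$ having a singular principal submatrix of order $n-1$. Then $D$ is singular.*

*Proof.* Renumber the coordinates so that the submatrix is the leading one. Appending a zero to one of its nonzero null vectors gives $a\ne0$ with $a_n=0$ and $Da=ce_n$ for some scalar $c$. In particular, $q(a)=0$.

Suppose that $D$ is nonsingular. Then $c\ne0$, and the open set $\{x:(Dx)_1>0>(Dx)_2\}$ is nonempty, so it contains a point $x$ with $x_n\neq0$. For all real $t$,

$$D(x+ta)=Dx+tc\,e_n,\qquad q(x+ta)=q(x)+2tc\,x_n.$$

Since $n\ge3$, the vector $D(x+ta)$ is mixed for every $t$. Since $cx_n\ne0$, the number $q(x+ta)$ is negative for some $t$. This contradicts (2.2). $\square$

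The hypothesis $n\ge3$ cannot be dropped, as the matrix

$$\begin{bmatrix}0&-1\\-1&0\end{bmatrix}$$

shows.

The idea of moving in the direction $a$ is Ferland's. He starts from a point of the hyperplane $x_n=0$ at which $q$ is negative, so that $q$ stays fixed while $Dx$ becomes mixed. Such a point exists only if the submatrix is not positive semidefinite. His proof therefore has a second case, which is settled by Martos's theorem that $D\le0$. One can also argue by Cauchy interlacing, but that route uses both (i) and (ii) of Theorem 3.1 and again treats a zero submatrix separately.

Here the starting point lies off the hyperplane, and the two roles are exchanged: $Dx$ stays mixed while $q$ becomes negative. Nonsingularity alone supplies such a point. This removes both the case distinction and the dependence on Theorem 3.1.

**Corollary 4.2** [5, Corollary 4.8]. *In a nonsingular merely positive subdefinite matrix, every principal minor of order at least $2$ is negative.*

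*Proof.* Padding vectors with zeros shows that principal submatrices inherit (2.2). By repeated use of Theorem 4.1, every principal submatrix $A$ of order at least $2$ is nonsingular. By Theorem 3.1, $A\le0$. Its entries therefore have a negative sum, and $A$ is not positive semidefinite. Theorem 3.1, now applied to $A$, shows that one eigenvalue is negative and the others are positive. $\square$

### 4.2. Irreducibility and blocks of zeros

Two further structural theorems of [5] follow without the determinants used there.

**Theorem 4.3** [5, Theorem 4.2]. *No simultaneous permutation of rows and columns turns a merely positive subdefinite matrix into a direct sum of two nonzero matrices.*

*Proof.* By Theorem 3.1(i), the entries of each summand would have a negative sum. Each summand would then have a negative eigenvalue, contrary to Theorem 3.1(ii). $\square$

**Theorem 4.4** [5, Theorem 4.6]. *Let $D$ be merely positive subdefinite. Suppose that $d_{ii}=0$ and that the $i$th row is nonzero. Then the principal submatrix indexed by $Z=\{j:d_{ij}=0\}$ is zero.*

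*Proof.* Suppose that it is not, and put $x=\sum_{j\in Z}e_j$. Since $D\le0$, we have $q(x)<0$ and $(Dx)_j<0$ for some $j\in Z$. Also $d_{ki}<0$ for some $k$. Replacing $x$ by $x-te_i$ changes neither $q(x)$ nor $(Dx)_j$, but makes $(Dx)_k$ positive for large $t$. This contradicts (2.2). $\square$

The last proof is Ferland's line argument, described after Theorem 4.1, applied in the direction $e_i$.
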